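\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newcommand{\prob}{\textsc{FreeGoal}}
\newcommand{\np}{\textsc{NP}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\mat}{\mathsf{M}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\fr}{frac}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Choosing the Goal in Repeated Games with Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a repeated game with restarts, anonymous agents go through a costly hazing period and then repeat a goal sequence forever. Fleischmann, Fragkia, and Berker minimize the hazing of two patient players in pseudo-polynomial time, provided that a maximum-welfare goal sequence is part of the input. We show that this proviso is essential. We work in their model (pure, eventually periodic sequences, fixed roles, discount factor tending to $1$) and ask for the least hazing over \emph{all} maximum-welfare goals. For two players, this problem is strongly \np-hard, even in symmetric games, and all optimal goals can have length superpolynomial in the number of actions and the magnitude of the payoffs. For four or more players, it is \emph{undecidable}, and no computable function bounds the length of a shortest optimal goal. These lower bounds hold whether stability is defined by the strict inequalities of Fleischmann et al.\ or required directly for all large discount factors. Under the strict inequalities, we also decide the two-player problem in pseudo-polynomial space. We leave decidability for three players open.
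\end{abstract}

\section{Introduction}

An agent who can leave her partner and start over with a stranger cannot be disciplined by threats. She can, however, be disciplined by a slow start. In a repeated game \emph{with restarts}~\cite{BC,FFB}, every partnership follows the same sequence of actions, and whoever deviates must begin that sequence again with someone new. The sequence opens with a \emph{hazing period}, which makes restarting costly, and then cycles through a \emph{goal sequence}. Hazing wastes welfare, so we would like as little of it as possible.

\begin{table}[b]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & $C$ & $D$\\ \hline
$C$ & $6,6$ & $0,18$\\
$D$ & $18,0$ & $5,5$\\ \hline
\end{tabular}
\caption{A prisoner's dilemma that rewards taking turns}
\label{tab:pd}
\end{table}

How much is needed depends on the goal. In the game of Table~\ref{tab:pd}, a round produces the maximum welfare of $18$ when exactly one player defects. The obvious goal alternates between $(C,D)$ and $(D,C)$. Patient players can sustain it only after three rounds of $(D,D)$, which waste $24$ units of welfare. The uneven goal $(C,D),(C,D),(D,C)$ is just as productive, yet it needs only two such rounds, which waste $16$ units. (We check both claims in Section~\ref{sec:examples}.)

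Fleischmann, Fragkia, and Berker~\cite{FFB} show how to compute the cheapest hazing period for a \emph{given} maximum-welfare goal. To find the best equilibrium of a game, one must also pick the goal, and there are infinitely many candidates. This leads to our question:

\begin{center}
\emph{Can we still minimize hazing when nobody tells us the goal sequence?}
\end{center}

For two patient players, no pseudo-polynomial time algorithm can do so unless $\textsc{P}=\np$ (Theorem~\ref{thm:np}). Unconditionally, there are symmetric games with $O(R^2\log R)$ actions and payoffs of magnitude $O(R^2\log R)$ whose optimal goals all have length at least $R!$ (Theorem~\ref{thm:long}). The two-player problem is nevertheless decidable under the strict stability inequalities of~\cite{FFB} (Theorem~\ref{thm:space}). Our main result is that for four patient players \emph{no algorithm exists at all} (Theorem~\ref{thm:undec}), although each individual maximum-welfare goal requires only a finite search.

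\subsection{Related Work}

Berker and Conitzer~\cite{BC} introduced the computational study of restarts, for symmetric games in which both players always take the same action. There the choice of goal is simple: sufficiently patient players should end up at the highest common payoff. Minimizing hazing is weakly \np-hard, and it has a pseudo-polynomial time algorithm and an FPTAS. More recently, Russell, Leung, and Turrini~\cite{RLT} studied which hazing periods arise under replicator dynamics in the prisoner's dilemma.

The closest work is~\cite{FFB}, which allows asymmetric games and strategies.

\begin{theorem}[Informal version of results in Section 5 of \cite{FFB}]\label{thm:ffb}
For two patient players and a given goal sequence of length $r$, minimizing total hazing is weakly \np-hard. If the goal consists of maximum-welfare action pairs and can be sustained with total hazing $B$, the minimum can be found in time $\mathrm{poly}(|A|)\,r^2B^2$, where $A$ is the set of action pairs.
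\end{theorem}

The authors add that their algorithm extends to more players, with a running time exponential in their number. We show that neither guarantee carries over to optimizing the goal.

Equilibrium problems are known to be undecidable in richer models, such as limit-average games on graphs with randomized strategies~\cite{UW}. Our input is a single payoff table, and play is deterministic.

Our proofs pass through automata that read digitized straight lines, also known as mechanical or Sturmian words~\cite{Lot}. Whether an automaton accepts some Sturmian word is decidable~\cite{BH,BKV} (see also~\cite{HMOSSS}), and our two-player algorithm adapts the finiteness idea of~\cite{BH,BKV}. For first-order logic over the ordered additive reals, Hieronymi and Tychonievich~\cite{HT} show that three rationally independent copies of the integers lead to undecidability. Our four-player result has a similar flavor, but we have only a finite automaton to work with and no addition. We borrow three classical devices: storing a control state in counters~\cite{HP}, encoding truth assignments by residues modulo primes~\cite{SM}, and obtaining multiplication from least common multiples~\cite{Rob}.

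\subsection{Motivating Examples}\label{sec:examples}

A player's total hazing is her accumulated shortfall relative to her long-run average payoff. Patient players follow a sequence if, after every round, each player's shortfall exceeds what she could have gained by deviating in that round. They do not follow it if the shortfall is ever smaller than this gain (Lemma~\ref{lem:stab}).

\paragraph{Equal shares can be wasteful.}
In Table~\ref{tab:pd}, consider any goal with average payoffs $(9,9)$. After $j\le2$ rounds of $(D,D)$, both shortfalls are $4j$. Playing $(C,D)$ or $(D,C)$ next would leave the defector with shortfall $4j-9<0$. Playing $(C,C)$ would leave both with $4j+3$, less than the gain of $12$ from defecting. So three rounds of $(D,D)$ are necessary. They suffice for alternation, under which the shortfalls then move between $(12,12)$ and $(21,3)$.

The uneven goal has average payoffs $(6,12)$. With two rounds of $(D,D)$, the shortfalls are $(1,7),(2,14)$, followed by the cycle $(8,8),(14,2),(2,14)$. All are positive, and the cooperating player's always exceeds her gain of $5$. Thus the alternating goal proposed for symmetric games in Section~4 of~\cite{FFB} maximizes long-run welfare, but it need not be optimal once hazing is counted.

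\paragraph{Scarce hazing dictates the order of turns.}
Suppose that a player is paid $0$ or $1$ in each round and averages $\alpha$. If incentives confine her shortfall to $[0,1)$, she must be paid exactly $\lfloor k\alpha\rfloor$ times in the first $k$ rounds. The same number $\alpha$ therefore governs every part of the sequence. It acts as a read-only memory of unlimited precision, and choosing the goal means choosing what this memory holds.

\subsection{Organization of the Paper}
Sections~\ref{sec:prelim} and~\ref{sec:opt} define the model and the problem. Section~\ref{sec:aut} turns finite automata into games. Section~\ref{sec:two} gives lower and upper bounds for two players, and Section~\ref{sec:four} proves undecidability for four. Section~\ref{sec:future} lists open questions. Full proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

A game $\Gamma$ has $n$ players, a finite set $A$ of action profiles, and payoff functions $p^{(i)}:A\to\Z$, given as a table.
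\begin{itemize}
\item The \emph{deviation payoff} $d_a^{(i)}$ is the most that player $i$ can get when the others play as in $a$. Her \emph{temptation} is $g_a^{(i)}:=d_a^{(i)}-p^{(i)}(a)\ge0$.
\item The \emph{welfare} of $a$ is $\sum_i p^{(i)}(a)$, and $W$ is the maximum welfare of a profile.
\item As in~\cite{FFB}, a \emph{sequence} $\sigma=(\sigma_t)_{t\ge0}$ always consists of a finite hazing period followed by endless repetitions of a goal $\gamma\in A^r$. Its \emph{goal value} $v\in(\frac1r\Z)^n$ is the average payoff vector of $\gamma$.
\item The \emph{total hazing} of player $i$ after round $k$ is $H_k^{(i)}:=\sum_{t=0}^k\big(v^{(i)}-p^{(i)}(\sigma_t)\big)$. It is eventually periodic in $k$, and we write $\bar H^{(i)}$ for its long-run average.
\end{itemize}
We write $\fr(y)=y-\lfloor y\rfloor$. All automata are deterministic, complete, and finite.

\section{Optimal Sequences}\label{sec:opt}

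Players keep their roles when they restart.

\begin{definition}[Stability]
A sequence $\sigma$ is \emph{stable} for $\beta\in(0,1)$ if, for all $i$ and $k$,
\[
d^{(i)}_{\sigma_k}+\beta\sum_{t\ge0}\beta^tp^{(i)}(\sigma_t)\le\sum_{t\ge0}\beta^tp^{(i)}(\sigma_{k+t}).
\]
It is \emph{limit-stable} if it is stable for all $\beta$ close enough to $1$. It is \emph{strictly stable} if $H^{(i)}_k>g^{(i)}_{\sigma_k}$ for all $i$ and $k$.
\end{definition}

\begin{remark}
Strict stability is a rearrangement of the condition $H^{(i)}_{k-1}>d^{(i)}_{\sigma_k}-v^{(i)}$ that defines the computational problems in~\cite{FFB}, where it is identified with limit stability. The two notions can differ at ties. For instance, a pure Nash equilibrium repeated forever is limit-stable and has $H=g=0$. We therefore prove our lower bounds for both notions, using the next lemma to control ties.
\end{remark}

\begin{restatable}{lemma}{lemstab}\label{lem:stab}
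Every strictly stable sequence is limit-stable. Every limit-stable sequence satisfies $H_k^{(i)}\ge g^{(i)}_{\sigma_k}$ for all $i$ and $k$, and whenever equality holds it also satisfies
\[
\sum_{t=0}^k\big(H_t^{(i)}-\bar H^{(i)}\big)\ge g^{(i)}_{\sigma_k}.
\]
\end{restatable}

The proof expands the stability condition to first order in $1-\beta$.

\begin{definition}[Loss]
The \emph{loss} of $\sigma$ is $L(\sigma):=\sum_{t\ge0}\big(W-\sum_ip^{(i)}(\sigma_t)\big)\in\N\cup\{\infty\}$. Under either notion of stability, a sequence is \emph{optimal} if it is stable and its loss is finite and minimum among stable sequences.
\end{definition}

The loss is finite exactly when the goal consists of maximum-welfare profiles. In that case $\sum_iH_k^{(i)}$ is the loss incurred up to round $k$, so $L(\sigma)$ is the objective of Theorem~\ref{thm:ffb}. Moreover, the discounted welfare of $\sigma$ minus that of $\tilde\sigma$ then tends to $L(\tilde\sigma)-L(\sigma)$ as $\beta\to1$. Hence, when a finite loss is achievable, the optimal sequences are the welfare-maximizing sequences of~\cite{FFB}.

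\begin{definition}[\prob]
Fix the number of players and one of the two notions of stability. Given a game $\Gamma$ and a budget $\Delta\in\N$, \prob\ asks whether some stable sequence has loss at most $\Delta$.
\end{definition}

\section{Games That Run Automata}\label{sec:aut}

We first formalize the second example of Section~\ref{sec:examples}.

\begin{definition}[Tracking]
For a binary word $x=x_1\cdots x_T$ and a real number $\alpha$, let $y_k:=k\alpha-(x_1+\dots+x_k)$, so that $y_0=0$. The word \emph{tracks} $\alpha$ if $y_k\in[0,1]$ for $1\le k\le T$. It \emph{strictly tracks} $\alpha$ if $y_k\in(0,1)$ for these $k$. A word over $\{0,1\}^m$ (strictly) tracks $\alpha\in\mathbb{R}^m$ if it does so in each coordinate.
\end{definition}

A \emph{block} is a word of the form $0\cdots01$, possibly without zeros. For $b\ge2$, let $\varphi_b$ be the substitution that replaces each $0$ by the block of length $b$ and each $1$ by the block of length $b-1$. We need the following version of the standard self-similarity of mechanical words~\cite{Lot}, which allows for ties.

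\begin{restatable}{lemma}{lemscale}\label{lem:scale}
Let $w$ be a nonempty binary word and let $b\ge2$.
\begin{enumerate}
\item If a nonempty concatenation of blocks tracks $\alpha$, then $\alpha>0$ and every block length is within $1$ of $1/\alpha$.
\item If $\varphi_b(w)$ tracks some number, then so does $w$.
\item If $w$ strictly tracks some number in $(0,1)$, then so does $\varphi_b(w)$.
\end{enumerate}
\end{restatable}

All of our lower bounds rest on the next theorem.

\begin{restatable}{theorem}{thmsim}\label{thm:sim}
Fix $m\ge1$ and $n\ge2m$. Given an $N$-state automaton $\aut$ over $\{0,1\}^m$, one can construct in polynomial time an $n$-player game $\Gamma$ and a budget $\Delta$ with the properties below. The number of actions per player, the magnitudes of the payoffs, and $\Delta$ are all $O(N)$.
\begin{enumerate}
\item $\Gamma$ has a strictly stable sequence of finite loss.
\item If $\aut$ accepts a word that strictly tracks some $\alpha\in(0,1)^m$, then $\Gamma$ has a strictly stable sequence of loss at most $\Delta$.
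\item If $\Gamma$ has a limit-stable sequence with loss at most $\Delta$ and a goal of length $r$, then $\aut$ accepts a word that tracks some $\alpha\in(\frac1r\Z\cap[-2,4])^m$.
\end{enumerate}
If $n=2$, the game can be taken to be symmetric.
\end{restatable}

\emph{Proof Sketch.} Each coordinate gets a pair of players. The first round spends the entire budget, after which hazing can only be passed back and forth within a pair. The two players' temptations then bound its division from both sides. The coarse division records the state of $\aut$, and the fine division records $y_k$. A sequence that never reaches an accepting state eventually meets a tie, because goal values are rational. We arrange that this tie is broken in favor of deviating.

\section{Computing Optimal Sequences for Two Players}\label{sec:two}

\begin{restatable}{theorem}{thmnp}\label{thm:np}
Under either notion of stability, \prob\ is \np-hard for symmetric two-player games, even when the payoffs and $\Delta$ are written in unary.
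\end{restatable}

\emph{Proof Sketch.} In a tracking word, blocks whose lengths are multiples of $3$ must all have the same length. This length encodes a truth assignment, and an automaton checks one clause per block.

\medskip
The same idea shows that the parameter $r$ in Theorem~\ref{thm:ffb} can be very large for every optimal goal.

\begin{restatable}{theorem}{thmlong}\label{thm:long}
For every $R\ge2$ there is a symmetric two-player game with $O(R^2\log R)$ actions and payoffs of magnitude $O(R^2\log R)$ in which, under either notion of stability, optimal sequences exist and all of them have goals of length at least $R!$.
\end{restatable}

Even so, two players can search all goals at once.

\begin{restatable}{theorem}{thmspace}\label{thm:space}
Under strict stability, two-player \prob\ is decidable in space polynomial in $\Delta$ and the encoding length of $\Gamma$.
\end{restatable}

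\emph{Proof Sketch.} Apart from its integer part, the goal value matters only through a Boolean matrix that describes one period of its digitized line. These matrices can be generated by a simple recursion, without writing down the periods themselves.

\section{Four or More Players}\label{sec:four}

With four players, the automaton reads two digitized lines side by side. This is enough to do arithmetic.

\begin{restatable}{theorem}{thmundec}\label{thm:undec}
For every fixed $n\ge4$ and under either notion of stability, $n$-player \prob\ is undecidable. This holds even for games that are promised to have a strictly stable sequence of finite loss.
\end{restatable}

\emph{Proof Sketch.} We reduce from Hilbert's tenth problem. By Lemma~\ref{lem:scale}, a tracking word can be parsed into blocks, blocks of blocks, and so on. Let $u_j$ and $u_j'$ be the lengths of the first level-$j$ blocks in the two coordinates. The Chinese remainder theorem lets us give the differences $u_j'-u_j$ any nonzero values, so two numbers $\alpha_1,\alpha_2$ can store any number of integer unknowns. Moving one pointer per coordinate across such a block adds $u'_j-u_j$ to the distance between the pointers. An automaton can tell when the pointers meet or pass each other, and this suffices to check sums and least common multiples.

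\begin{restatable}{corollary}{corlong}\label{cor:long}
Fix $n\ge4$ and either notion of stability. There is no computable function $F$ such that every $n$-player game $\Gamma$ with an optimal sequence has one whose goal has length at most $F(\Gamma)$.
\end{restatable}

\section{Directions for Future Work}\label{sec:future}

The main question we leave open is whether \prob\ under strict stability is decidable for three players. Their goal value has two degrees of freedom, as in our four-player games. However, three lower bounds on hazing with a fixed total describe a triangle, while our construction uses a square to read the two coordinates independently.

For two players with unary input and strict stability, our results place \prob\ between \np-hardness and \textsc{PSPACE}, and we do not know its exact complexity. Our upper bound does not cover limit-stable sequences with ties.

Finally, one could ask the same questions for the model of~\cite{FFB} with randomly reassigned roles. Our constructions rely on fixed roles.

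\appendix
\section{Omitted proofs}\label{app:proofs}

\lemstab*
\begin{proof}
Fix a player and drop her superscript. Let $V_k=\sum_t\beta^tp(\sigma_{k+t})$. Her stability condition in round $k$ is
\[
F_k(\beta):=\beta(V_{k+1}-V_0)-g_{\sigma_k}\ge0.
\]
We have $\sum_{s=0}^t\big(p(\sigma_{s+k+1})-p(\sigma_s)\big)=H_k+H_t-H_{t+k+1}$. Summation by parts therefore gives $V_{k+1}-V_0=H_k+(1-\beta)E_k(\beta)$, where
\[
E_k(\beta)=\sum_{t\ge0}\beta^t(H_t-H_{t+k+1})=\sum_{t=0}^k\beta^tH_t-(1-\beta^{k+1})\sum_{t\ge0}\beta^tH_{t+k+1}.
\]
Since $H$ is eventually periodic, $(1-\beta)\sum_t\beta^tH_{t+k+1}\to\bar H$ as $\beta\to1$. Hence $E_k(\beta)\to\sum_{t=0}^k(H_t-\bar H)$ and $F_k(\beta)\to H_k-g_{\sigma_k}$.

There are only finitely many distinct functions $F_k$, because $\sigma$ has finitely many distinct tails. So strict stability implies limit stability. Conversely, limit stability implies $H_k\ge g_{\sigma_k}$. In case of equality, $F_k(\beta)=(1-\beta)(\beta E_k(\beta)-g_{\sigma_k})$, and the last claim follows by dividing by $1-\beta$ and taking the limit.
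\end{proof}

\lemscale*
\begin{proof}
\emph{(Claim 1.)} The word contains a $1$, so $y_T\ge0$ forces $\alpha>0$. If a block ends at position $k$, then $y_k=y_{k-1}+\alpha-1\le\alpha$. Thus $y\in[0,\alpha]$ at every block boundary, including position $0$. A block of length $\ell$ changes $y$ by $\ell\alpha-1$, so $|\ell\alpha-1|\le\alpha$.

\emph{(Claim 2.)} For $\alpha>0$, put $\alpha'=b-1/\alpha$. Define $y$ from $(\varphi_b(w),\alpha)$ and $y'$ from $(w,\alpha')$. The block $\varphi_b(w_j)$ changes $y$ by $(b-w_j)\alpha-1=\alpha(\alpha'-w_j)$. So the value of $y$ after $j$ blocks is $\alpha y'_j$. If $\varphi_b(w)$ tracks $\alpha$, this value lies in $[0,\alpha]$, and so $w$ tracks $\alpha'$.

\emph{(Claim 3.)} Let $w$ strictly track $\alpha'\in(0,1)$, and put $\alpha=1/(b-\alpha')\in(0,1)$. At the end of block $j$, we have $y=\alpha y_j'\in(0,1)$. Along the zeros of this block, $y$ increases strictly from $\alpha y'_{j-1}\ge0$ to $\alpha y'_j+1-\alpha<1$.
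\end{proof}

\thmsim*
\begin{proof}
\emph{(Construction.)} Add a state $f$ to $\aut$, and direct every transition out of an accepting state, or out of $f$, to $f$. Increase $N$ by one and number the states $1,\dots,N$, with $f=N$. Let $q_0$ be the initial state and $\tau$ the new transition function.

We use a graph with vertices $\pm1,\dots,\pm N$. For each state $q$ it has an \emph{idle edge} $(q,\mathbf0,-q)$, and for each state $q$ and letter $x\in\{0,1\}^m$ it has a \emph{reading edge} $(-q,x,\tau(q,x))$. A \emph{move} is an edge or a special opening move $o$. The \emph{target} of the edge $(s,x,s')$ is $s'$, and the target of $o$ is $-q_0$. Vertex $s$ has the \emph{window}
\[
[\lambda_s,\mu_s]=\begin{cases}[0,1]&\text{if }1\le s<N,\\ [-1,2]&\text{otherwise.}\end{cases}
\]
Let $K=20N$ and $\Delta=2mK+n-2m$. Each coordinate $c\in\{1,\dots,m\}$ has two \emph{main} players, $c^+$ and $c^-$. For a move $e$ with target $s'$, define
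\begin{align*}
p^{(c^\pm)}(o)&=-K\pm6q_0, & g_e^{(c^+)}&=K+6s'+\lambda_{s'},\\
p^{(c^\pm)}(s,x,s')&=\pm(6s-6s'+x_c), & g_e^{(c^-)}&=K-6s'-\mu_{s'}.
\end{align*}
Note that $|p|\le2K$ and $14N-2\le g\le2K$.

The actions of a main player are the moves and one further action $\bot$. Let $Z=4K+\Delta+1$. If all main players choose the same move $e$, they receive $p(e)$, and we identify this profile with $e$. If main player $i$ chooses $\bot$ and the other main players all choose the move $e$, then $i$ receives $p^{(i)}(e)+g_e^{(i)}$ and the others receive $-Z$. In all remaining cases, all main players receive $-Z$. Each of the other $n-2m$ players has a single action, and receives $-1$ at $o$ and $0$ elsewhere.

The main players' temptations at $e$ are then indeed $g_e$. Edges have welfare $0$, the move $o$ has welfare $-\Delta$, and every other profile has welfare at most $4K-Z<-\Delta$. Thus $W=0$. In a sequence of finite loss that starts with $o$, a player who is not a main player always has $H\ge1>0=g$, so we may ignore these players.

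Call a sequence \emph{standard} if it consists of $o$ followed by edges, which need not form a path. Fix such a sequence and a coordinate $c$. The goal values of $c^\pm$ are $\pm v_c$ for some $v_c$, and their total hazings always sum to $2K$. Let $s_t$ be the target of $\sigma_t$, and define $z_t$ by
\begin{equation}\label{eq:z}
H_t^{(c^\pm)}=K\pm(6s_t+z_t).
\end{equation}
Both players satisfy $H_t\ge g_{\sigma_t}$ if and only if $z_t$ lies in the window of $s_t$. Both inequalities are strict if and only if $z_t$ lies in its interior. Moreover, $z_0=v_c$, and if $\sigma_t=(s,x,s_t)$, then
\begin{equation}\label{eq:step}
z_t=z_{t-1}+v_c-x_c+6(s_{t-1}-s).
\end{equation}
Suppose that the edges do form a path from $-q_0$. Then the targets are $-q_0,q_1,-q_1,q_2,\dots$, where $q_0,q_1,\dots$ is the run of $\tau$ on the letters of the reading edges. Define $y_k$ from coordinate $c$ of these letters and from $\alpha_c:=2v_c$. By~\eqref{eq:step},
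\begin{equation}\label{eq:y}
z_{2k-1}=y_k\quad(k\ge1),\qquad z_{2k}=y_k+\alpha_c/2\quad(k\ge0).
\end{equation}

\emph{(Claim 1.)} Play $o$ for $R$ rounds, and then repeat the goal $(-f,\mathbf0,f),(f,\mathbf0,-f)$, whose value is $0$. Each round of $o$ adds $K\mp6q_0>g_o^{(c^\pm)}>0$ to the hazing of $c^\pm$, so the strict inequalities hold in these rounds. Afterwards, hazing fluctuates by an amount independent of $R$. For large $R$, the sequence is therefore strictly stable.

\emph{(Claim 2.)} Let the accepted word have length $T$. Strict tracking is an open condition on $\alpha$, so we may assume that $\alpha$ is rational. The letters $\lfloor k\alpha\rfloor-\lfloor(k-1)\alpha\rfloor$ for $k\ge1$, taken coordinatewise, form a periodic word that extends the accepted word. Play $o$, followed by the path that reads this periodic word. We have $q_k=f$ for all $k>T$, so play is eventually periodic. Its loss is $\Delta$. The terms $6s-6s'$ telescope, so $v_c=\alpha_c/2$.

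By~\eqref{eq:y}, every $z_t$ lies in $[0,3/2)$, which is in the interior of the wide window. The window $[0,1]$ occurs only in rounds $2k-1$ with $k\le T$, and there $z_{2k-1}=y_k\in(0,1)$. So the sequence is strictly stable.

\emph{(Claim 3.)} Let $\sigma$ be limit-stable with $L(\sigma)\le\Delta$. It uses only moves, and it uses $o$ at most once. In particular, the goal values of $c^+$ and $c^-$ sum to zero. If $\sigma_0$ were an edge, their hazings after round $0$ would also sum to zero. Their temptations are positive, so this contradicts Lemma~\ref{lem:stab}. Hence $\sigma$ is standard, and by the same lemma every $z_t$ lies in its window.

In particular, $v_c=z_0\in[-1,2]$, so $\alpha_c=2v_c\in\frac1r\Z\cap[-2,4]$. Equation~\eqref{eq:step} gives
\[
6|s_{t-1}-s|\le|z_t-z_{t-1}|+|v_c-x_c|\le3+2.
\]
So $s=s_{t-1}$, and the edges form a path from $-q_0$. Suppose that the run reaches $f$, for the first time as $q_{T+1}$. Then $\aut$ accepts the first $T$ letters, and by~\eqref{eq:y} they track $\alpha$, as required.

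It remains to rule out a run that never reaches $f$. Consider coordinate $1$, and let $\rho$ be the least positive integer with $\rho\alpha_1\in\Z$. All $y_k$ lie in $[0,1]$. Thus $y_k=\fr(k\alpha_1)$ when $\rho\nmid k$, and $y_k\in\{0,1\}$ when $\rho\mid k$. Since $z_{2\rho-1}=y_\rho$ is an endpoint of its window, some player $i\in\{1^+,1^-\}$ has $H^{(i)}_{2\rho-1}=g^{(i)}_{\sigma_{2\rho-1}}$. By~\eqref{eq:y}, for every $j\ge0$,
\[
\sum_{t=2\rho j}^{2\rho(j+1)-1}z_t=\frac{\rho\alpha_1}2+2\sum_{k=1}^{\rho-1}\fr(k\alpha_1)+y_{\rho j}+y_{\rho(j+1)}.
\]
Any two of these sums differ by at most $2$. So the first is within $2$ of $2\rho\bar z$, where $\bar z$ is the long-run average of $z$. The targets $s_t$ have long-run average $0$, and $\sum_{t<2\rho}s_t=q_\rho-q_0$. Now~\eqref{eq:z} gives
\[
\sum_{t=0}^{2\rho-1}\big(H^{(i)}_t-\bar H^{(i)}\big)\le6N+2<14N-2\le g^{(i)}_{\sigma_{2\rho-1}},
\]
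which contradicts Lemma~\ref{lem:stab}.

\emph{(Symmetry.)} Let $n=2$, let $\kappa$ be the largest magnitude of a payoff, and put $\Lambda=\kappa+\Delta+1$. Give both players the disjoint union of the two action sets. If they choose from different sets, they receive the corresponding payoffs in $\Gamma$, plus $\Lambda$ for the player using the first set and minus $\Lambda$ for the other. If they choose from the same set, both receive $-\Lambda-\kappa$. This game is symmetric. No payoff is below $-\Lambda-\kappa$, so the temptations at the profiles of $\Gamma$ are unchanged. The shifts by $\pm\Lambda$ affect neither stability nor loss. Hence Claims 1 and 2 persist.

For Claim 3, a limit-stable sequence of loss at most $\Delta$ never has both players choose from the same set. Its two total hazings are nonnegative and sum to at most $\Delta$, so every payoff of player 1 is within $\Delta$ of $v^{(1)}$. Her payoffs from the two sets differ by at least $2\Lambda-2\kappa>2\Delta$. She therefore always uses the same set, and we obtain a limit-stable sequence of $\Gamma$ with the same loss and goal length.
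\end{proof}

\thmnp*
\begin{proof}
We reduce from 3SAT. Let $\pi_1<\pi_2<\cdots$ be the primes greater than $3$. A positive integer $b$ encodes the assignment in which variable $j$ is true exactly when $\pi_j\mid b$. Given a formula with $R$ clauses, let $\aut$ accept the concatenations of $R$ blocks in which, for each $t$, the length of block $t$ is a multiple of $3$ and encodes an assignment satisfying clause $t$. To check block $t$, it suffices to count modulo $3$ times the product of the primes of that clause. So $\aut$ has polynomial size.

If the formula is satisfiable, let $b$ be $3$ times the product of the primes of the true variables. The word $0^R$ strictly tracks $1/(R+1)$. By Lemma~\ref{lem:scale}, the accepted word $\varphi_b(0^R)$ strictly tracks a number in $(0,1)$.

Conversely, suppose that an accepted word tracks some number. Its block lengths are multiples of $3$ and differ by at most $2$, by Lemma~\ref{lem:scale}. They are therefore equal, and their common value encodes a satisfying assignment.

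Apply Theorem~\ref{thm:sim} with $m=1$ and $n=2$. A satisfiable formula yields a strictly stable sequence within the budget. An unsatisfiable formula yields no limit-stable one. By Lemma~\ref{lem:stab}, the reduction is correct under both notions. All numbers in it are polynomially bounded.
\end{proof}

\thmlong*
\begin{proof}
With the primes $\pi_t$ as above, let $\aut$ accept the concatenations of $R$ blocks in which the length of block $t$ is a multiple of $3\pi_t$. It has $O(\sum_{t\le R}\pi_t)=O(R^2\log R)$ states. Let $\Gamma$ and $\Delta$ be the symmetric game and the budget from Theorem~\ref{thm:sim}. For $b=3\pi_1\cdots\pi_R$, the word $\varphi_b(0^R)$ is accepted and strictly tracks a number in $(0,1)$. So under either notion, optimal sequences exist and have loss at most $\Delta$.

Suppose that one has a goal of length $r$. Then some accepted word tracks some $\alpha\in\frac1r\Z$. As before, all of its blocks have the same length, which must be a multiple of $b$. By Lemma~\ref{lem:scale}, $\alpha>0$ and $r\ge1/\alpha\ge b-1\ge R!$.
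\end{proof}

\thmspace*
\begin{proof}
\emph{(a) A fixed goal value.} A sequence of finite loss has goal value $v=(\nu+\alpha,\,W-\nu-\alpha)$, where $\nu$ is an integer in the range of player 1's payoffs and $\alpha\in[0,1)$ is rational. Fix such a vector $v$, and use it to compute total hazing. Let $\rho$ be the reduced denominator of $\alpha$, and let $x_k=\lfloor k\alpha\rfloor-\lfloor(k-1)\alpha\rfloor$. These letters have period $\rho$.

After $k$ rounds, player 1's total hazing is $h+\fr(k\alpha)$ for an integer $h$, and the two total hazings sum to the loss $S$ so far. Initially $(h,S)=(0,0)$. Playing $a$ as the $k$-th round leads from $(h,S)$ to
\[
h'=h+\nu+x_k-p^{(1)}(a),\qquad S'=S+W-p^{(1)}(a)-p^{(2)}(a).
\]
Player 2's strict inequality holds exactly when $S'-h'\ge g_a^{(2)}+1$. Player 1's holds exactly when $h'\ge g_a^{(1)}$ if $\rho\nmid k$, and exactly when $h'\ge g_a^{(1)}+1$ if $\rho\mid k$. A strictly stable sequence within the budget keeps $(h,S)$ in $\{0,\dots,\Delta\}^2$.

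For $x\in\{0,1\}$, let $\mat_x$ be the Boolean matrix of the transitions on this set that some $a$ permits when $x_k=x$ and $\rho\nmid k$. Define $\mat_x^*$ likewise for $\rho\mid k$. These four matrices depend on $\nu$ but not on $\alpha$. For a nonempty word $w$, let $\mat(w)$ be the Boolean product of the matrices $\mat_x$ along $w$, and let $\mat^*(w)$ be the same product with its last factor starred.

We claim that a strictly stable sequence with goal value $v$ and loss at most $\Delta$ exists if and only if a cycle is reachable from $(0,0)$ in the graph $\mat^*(x_1\cdots x_\rho)$. Such a sequence gives an infinite walk from $(0,0)$, and hence a reachable cycle. Conversely, a path followed by a cycle unfolds into an eventually periodic sequence that satisfies all of the inequalities above and has loss at most $\Delta$. Its hazing relative to $v$ is bounded, so its goal value is indeed $v$.

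\emph{(b) All goal values.} For $\alpha=0$, the word $x_1\cdots x_\rho$ is $0$. As $\alpha$ ranges over the rationals in $(0,1)$, it ranges over the lower Christoffel words of length at least $2$. These are exactly the words $ww'$ for which $(w,w')$ can be obtained from $(0,1)$ by the operations
\[
(w,w')\mapsto(w,ww')\qquad\text{and}\qquad(w,w')\mapsto(ww',w');
\]
this is the Christoffel tree~\cite[Part I, Chapter 3]{BLRS}. Also, $\mat(ww')=\mat(w)\mat(w')$ and $\mat^*(ww')=\mat(w)\mat^*(w')$.

A nondeterministic algorithm can therefore proceed as follows. It guesses $\nu$ and applies the test from (a) to $\mat_0^*$. It then guesses operations one at a time, storing only $\mat(w)$, $\mat^*(w)$, $\mat(w')$, and $\mat^*(w')$, and applies the test to $\mat^*(ww')$ for every pair it visits. It accepts if any test succeeds. Each matrix has $(\Delta+1)^4$ entries, so the space used is polynomial. Savitch's theorem~\cite{Sav} gives a halting deterministic algorithm with at most the square of this space.
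\end{proof}

\thmundec*
\begin{proof}
\emph{(a) The source problem.} It is undecidable whether a polynomial equation has a solution in positive integers~\cite{Mat}. Write the equation with positive coefficients on both sides, and introduce an unknown for each intermediate value. Equality, squaring, and multiplication can then be expressed through
\[
\operatorname{lcm}(\xi,\xi)=\xi,\qquad \operatorname{lcm}(\xi,\xi+1)=\xi^2+\xi,\qquad(\xi+\eta)^2=\xi^2+2\xi\eta+\eta^2.
\]
So it is undecidable whether a system $\sys$ of equations of the forms
\[
\xi_j=1,\qquad\xi_l=\xi_i+\xi_j,\qquad\xi_i=\operatorname{lcm}(\xi_j,\xi_l)
\]
has a solution in positive integers $\xi_1,\dots,\xi_M$. From $\sys$ we compute an automaton $\aut$ over $\{0,1\}^2$ with two properties:
\begin{itemize}
\item If $\aut$ accepts a word that tracks some vector, then $\sys$ is solvable.
\item If $\sys$ is solvable, then $\aut$ accepts a word that strictly tracks some vector in $(0,1)^2$.
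\end{itemize}
The theorem then follows from Theorem~\ref{thm:sim} with $m=2$ and Lemma~\ref{lem:stab}.

\medskip
\emph{(b) Parsing one coordinate.} Let $J=2M$. We divide a binary word $x$ into labeled \emph{segments} of levels $0,\dots,J$, and write $w^j$ for the word formed by the level-$j$ labels. The level-$0$ segments are the letters, and $w^0=x$. For $j\ge1$, we require that $w^{j-1}$ begin with $0$ and end with $1$. We cut it into blocks. Each block corresponds to a stretch of $x$, which is a level-$j$ segment. Let $b_j\ge2$ be the length of the first block. A segment gets label $0$ if its block has length $\equiv b_j\pmod4$, and label $1$ if its block has length $\equiv b_j-1\pmod 4$. We require that no other residue occur. Call $x$ \emph{well formed} if these requirements hold for $j=1,\dots,J$.

Suppose that $x$ is well formed and tracks some number. We claim that, for each $j\ge1$, we have $w^{j-1}=\varphi_{b_j}(w^j)$ and $w^j$ tracks some number. By induction, $w^{j-1}$ tracks some number. By Lemma~\ref{lem:scale}, its block lengths are within $2$ of $b_j$. So the residues force length $b_j$ for label $0$ and length $b_j-1$ for label $1$. This gives $w^{j-1}=\varphi_{b_j}(w^j)$, and the same lemma shows that $w^j$ tracks some number.

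Consequently, all level-$j$ segments with label $0$ have the same length $u_j$ in $x$. Those with label $1$ have length $u_j-u_{j-1}$, and
\begin{equation}\label{eq:u}
u_{-1}=0,\qquad u_0=1,\qquad u_j=b_ju_{j-1}-u_{j-2}.
\end{equation}

\emph{(c) The automaton.} View the input as two binary words $x,x'$ of length $T$, with positions $0,\dots,T$ around their letters. Primed symbols refer to $x'$. A \emph{cursor} is a pair $P=(t,t')$ of positions, and $\off(P):=t'-t$. Let $O=(0,0)$.

Write $(t,t')\to_j(s,s')$, and call this a \emph{step} at level $j$, if $x$ has a level-$j$ segment with label $0$ from $t$ to $s$, and $x'$ has one from $t'$ to $s'$. Write $P\Rightarrow_jQ$ if there is a chain
\[
P=(t_0,t_0')\to_j\cdots\to_j(t_c,t_c')=Q
\]
of $c\ge0$ steps that is \emph{interleaved}, meaning that $\max(t_{e-1},t'_{e-1})<\min(t_e,t'_e)$ for $1\le e\le c$.

We accept if $x$ and $x'$ are well formed and the following conditions hold.
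\begin{enumerate}
\item[(C1)] For each $j\le M$, there are cursors with $O\to_{M+j}P\to_jQ$, $\off(P)>0$, and $\off(Q)=0$.
\item[(C2)] For each equation $\xi_j=1$, there is a cursor with $O\to_{M+j}P$ and $\off(P)=1$.
\item[(C3)] For each equation $\xi_l=\xi_i+\xi_j$, written with $i\ge j$, there are cursors with $O\to_{M+l}P\to_iP'\to_jQ$ and $\off(Q)=0$.
\item[(C4)] For each equation $\xi_i=\operatorname{lcm}(\xi_j,\xi_l)$, there is a cursor $P\ne O$ with $O\Rightarrow_{M+l}P$ such that:
\begin{enumerate}
\item[(i)] $P\to_iQ$ for some $Q$ with $\off(Q)=0$;
\item[(ii)] $P\Rightarrow_jQ'$ for some $Q'$ with $\off(Q')=0$;
\item[(iii)] for every $P'\notin\{O,P\}$ with $O\Rightarrow_{M+l}P'\Rightarrow_{M+l}P$, there are cursors with $P'\Rightarrow_jQ_1\to_jQ_2$ and $\off(Q_1)>0>\off(Q_2)$.
\end{enumerate}
\end{enumerate}

These conditions can be written in monadic second-order logic on words. Counting modulo $4$ is expressible, so the boundaries and labels of each level are definable from those of the previous level. This defines $\to_j$. For $\Rightarrow_j$, take the sets of level-$j$ boundaries from $P$ to $Q$ in each of the two words, and require label $0$ on the segments between them. The chain exists and is interleaved exactly when, read from left to right, the elements of these sets fall into consecutive groups with one element from each set (possibly at the same position). This is a regular condition. The tests on offsets use only order and successor. By B\"uchi's theorem~\cite{Buc}, every such sentence can be effectively converted into an equivalent automaton. This gives $\aut$.

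\medskip
\emph{(d) From a word to a solution.} Suppose that an accepted word tracks some vector. By (b), every step at level $j$ changes the offset by the same amount $\delta_j:=u_j'-u_j$. Put $\xi_j:=\delta_{M+j}$. Condition (C1) gives $\xi_j>0$ and $\delta_j=-\xi_j$. Conditions (C2) and (C3) then give the corresponding equations.

In (C4), let the chain from $O$ to $P$ have $c\ge1$ steps, so that $\off(P)=c\xi_l$. By (i), $\xi_i=c\xi_l$. By (ii), $\xi_j$ divides $c\xi_l$. For $0<e<c$, condition (iii) applies to the cursor reached after $e$ steps, and it places $e\xi_l$ strictly between two consecutive multiples of $\xi_j$. Hence $\xi_i=\operatorname{lcm}(\xi_j,\xi_l)$.

\medskip
\emph{(e) Storing a solution.} Now let $\xi_1,\dots,\xi_M$ solve $\sys$, and let $X=\max_j\xi_j$. Set $\delta_j=-\xi_j$ and $\delta_{M+j}=\xi_j$ for $j\le M$. We choose $b_j,b_j'\ge X+3$ inductively so that the numbers defined by~\eqref{eq:u} satisfy
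\[
u_j'-u_j=\delta_j\qquad\text{and}\qquad\gcd(u_j,u_j')=1\qquad(1\le j\le J).
\]
The coprimality also holds for $j=0$. Note that, by~\eqref{eq:u}, consecutive terms of $u$ are always coprime, and likewise for $u'$.

At stage $j$, consider the congruences
\[
u_j\equiv-u_{j-2}\pmod{u_{j-1}},\qquad u_j+\delta_j\equiv-u'_{j-2}\pmod{u'_{j-1}},\qquad u_j\equiv1\pmod\pi,
\]
where $\pi$ ranges over the primes that divide $\delta_j\ne0$ but not $u_{j-1}u'_{j-1}$. The moduli are pairwise coprime, so there are arbitrarily large solutions $u_j$. Put $u_j'=u_j+\delta_j$. Then $b_j=(u_j+u_{j-2})/u_{j-1}$ and $b_j'=(u_j'+u'_{j-2})/u'_{j-1}$ are integers, and both are at least $X+3$ if $u_j$ is large enough. A prime dividing both $u_j$ and $u_j'$ would divide $\delta_j$, and it would divide neither $u_{j-1}$ nor $u'_{j-1}$. This contradicts the last congruence, so the induction is complete.

\medskip
\emph{(f) From a solution to a word.} Define
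\[
x=\varphi_{b_1}\circ\dots\circ\varphi_{b_J}\big(0^{Xu_J'}\big),\qquad x'=\varphi_{b'_1}\circ\dots\circ\varphi_{b'_J}\big(0^{Xu_J}\big).
\]
Both words have length $Xu_Ju_J'$. They are well formed, with the parameters chosen in (e). By Lemma~\ref{lem:scale}, each strictly tracks a number in $(0,1)$. A step at level $j$ changes the offset by $\delta_j$.

The offsets required in (C1)--(C3) are thus correct, provided that the steps exist. In (C4), take $\xi_i/\xi_l\le X$ steps from $O$ to $P$, and $\xi_i/\xi_j\le X$ steps in (ii). In (iii), we have $\off(P')=e\xi_l$ with $0<e\xi_l<\xi_i$. This is not a multiple of $\xi_j$, so we take $\lfloor e\xi_l/\xi_j\rfloor\le X$ steps to $Q_1$ and one more to $Q_2$.

We check that all of these steps exist. For $1\le j\le J$, each of the two words begins with at least $X+1$ level-$j$ segments with label $0$. So does each segment of level greater than $j$, because $b_{j+1},b'_{j+1}\ge X+3$. Hence we can take up to $X$ steps from $O$ at any level above $M$, and we arrive in each word at the start of another segment of that level. From there we can take up to $X+1$ steps at any level at most $M$. In (C3), the step at level $i$ ends at the start of another level-$i$ segment with label $0$, so the step at level $j\le i$ exists too.

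Finally, along every chain used for a relation $\Rightarrow$, the offsets lie in $[0,X]$, while each step advances the first position by at least $u_1>X$. So these chains are interleaved, and $\aut$ accepts $(x,x')$.
\end{proof}

\corlong*
\begin{proof}
Suppose that $F$ exists. Given $\sys$, construct $\aut$, $\Gamma$, and $\Delta$ as in the proof of Theorem~\ref{thm:undec}. If $\sys$ is solvable, then some optimal sequence has loss at most $\Delta$ and a goal of length $r\le F(\Gamma)$. By Theorem~\ref{thm:sim}, $\aut$ then accepts a word that tracks a vector in the finite set
\[
\bigcup_{r\le F(\Gamma)}\big(\tfrac1r\Z\cap[-2,4]\big)^2.
\]
If $\sys$ is not solvable, then $\aut$ accepts no word that tracks any vector.

For a fixed $\alpha\in(\frac1r\Z)^2$, the words that track $\alpha$ are recognized by an automaton that stores $y_k\in(\frac1r\Z\cap[0,1])^2$. We can test whether this automaton and $\aut$ accept a common word. Doing so for every $\alpha$ in the finite set would decide whether $\sys$ is solvable, a contradiction.
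\end{proof}

\end{document}
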